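# Sharp Recognition Thresholds for Plain and Weighted Residuals in Sparse Representation-Based Classification With Gaussian Features

Claude

*Autonomous unpublished manuscript*

***Abstract*— Xu, Liu, and Huang classify a face by dividing each class residual by the $L_0$- and $L_2$-norms of the class coefficients. This paper asks when that weighting improves on the plain residual, and answers the question for the $L_1$-minimal code in a Gaussian model. The $n$ training samples are independent with a common covariance. The test sample is a combination from one class plus noise with that covariance, and the dimension grows in proportion to $n$. An exact density for the code shows that, for weak signals, its direction is close in total variation to that of a soft-thresholded Gaussian vector. Sharp recognition thresholds follow. For a fixed class size and white features, the plain residual attains the best threshold of any classifier. For a fixed class size and a test sample involving its whole class, the weighting wins exactly when the anisotropy of the features exceeds an explicit value. For class sizes well between $\log n$ and $\sqrt n$ and spread coefficients, it wins even for white features once the dictionary is sufficiently overcomplete.**

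***Index Terms*— Basis pursuit, face recognition, phase transition, sparse representation, weighted residual.**

## I. Introduction

SPARSE representation-based classification (SRC) [1] first codes a test sample over all training samples and then reads a class from the code. Let $A=(A_1,\ldots,A_c)\in\mathbb R^{m\times n}$ contain $N$ samples from each of $c$ classes, and let $b$ be the test sample. The code solves

$$\min\|x\|_1\quad\text{s.t. } Ax=b. \tag{1}$$

Xu, Liu, and Huang [2] approach (1) with a projection neural network for the penalized problem

$$\min \tfrac12\|Px-q\|_2^2+\lambda\|x\|_1 \tag{2}$$

where $P=A^T(AA^T)^{-1}A$, $q=A^T(AA^T)^{-1}b$, and $\lambda$ is small. Their Algorithm 2 also changes how the class is read. Write $x^i$ for the coefficients of class $i$ and $\mathrm{res}_i=\|b-A_ix^i\|_2$. We compare the rules that minimize, over $i$,

$$\mathrm R_0:\ \mathrm{res}_i,\qquad \mathrm R_1:\ \frac{\mathrm{res}_i}{\|x^i\|_2},\qquad \mathrm R_2:\ \frac{\mathrm{res}_i}{\|x^i\|_0\|x^i\|_2} \tag{3}$$

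where a zero denominator gives $+\infty$. Rule $\mathrm R_0$ is that of [1], $\mathrm R_1$ uses the normalization of collaborative representation [3], and $\mathrm R_2$ is that of [2].

The experiments in [2] change the solver and the rule together, while the analysis concerns only the solver. This leaves a natural question: *on the same code, when does $\mathrm R_2$ recognize a weaker signal than $\mathrm R_0$?*

Existing theory for SRC gives sufficient conditions for the code to lie in the correct class [4], consistency under a latent subspace model [5], and geometric conditions for a residual margin [6]. When a nonzero solution of (1) lies in one class, the three rules agree. A comparison must therefore treat codes that spread over many classes.

For Gaussian dictionaries, message passing [7] and Gaussian comparison [8], [9] describe $L_1$-regularized solutions by soft thresholding. Li and Wei [10] treat problem (1) itself. These descriptions control averages over coordinates or the law of a single coordinate, whereas recognition is decided by the most extreme of many classes. To our knowledge, sharp thresholds for the rules in (3) have not been obtained.

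This paper derives such thresholds for problem (1), the small-$\lambda$ limit of (2), in the Gaussian model of Section II-B. Let $\chi\ge1$ be the limit of $m\,\mathrm{tr}\,\Sigma^2/(\mathrm{tr}\,\Sigma)^2$, where $\Sigma$ is the feature covariance. Suppose that $N$ is fixed and the test sample involves all $N$ samples of its class. Then $\mathrm R_2$ has a lower threshold than $\mathrm R_0$ if and only if

$$\chi>\frac{1+(1-r^2)^2}{r^2}$$

where $r\in(0,1)$ is an explicit function of the limit of $m/n$. The reason is that an invertible linear change of features leaves the code unchanged but distorts the Euclidean residual. We also find all three thresholds for $\log n\ll N\ll\sqrt n$ and spread coefficients, where the $L_0$ factor can be beneficial.

The main tool is an exact density for the code. Fixing an optimal basis and integrating out the other columns is a classical idea [11], [12], and the limiting soft-threshold description is that of [7]–[10]. The change of variables below turns it into a total variation statement about all coordinates at once.

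Section II derives the distribution of the code, and Section III analyzes the residuals. Section IV gives the thresholds, and Section V concludes.

## II. Distribution of the Sparse Code

### A. Shrinkage Operator

Let $\eta(y;k)=\mathrm{sign}(y)(|y|-k)_+$, applied entrywise to vectors. Let $\varphi$ be the standard normal density, and put $F(k,a)=\int_{-k}^k\varphi(y-a)\,dy$. For $\delta\in(0,1)$, define positive constants $\kappa,t,r,s$ by

$$F(\kappa,0)=1-\delta,\quad t=\frac{2\kappa\varphi(\kappa)}{\delta},\quad r^2=t-\kappa^2,\quad s^2=1-r^2. \tag{4}$$

If $Y$ is standard normal and $X=\eta(Y;\kappa)$, integration by parts gives

$$\kappa\,\mathbb E|X|=\delta r^2,\qquad \mathbb E XY=\delta,\qquad \mathbb EX^2=\delta s^2. \tag{5}$$

In particular, $r$ and $s$ are well defined and lie in $(0,1)$.

### B. Recognition Model

*Assumption 1:* The columns of $A$ and a further vector $a_0$ are independent with law $\mathcal N(0,\Sigma)$, where $\Sigma\succ0$. The test sample is

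$$b=A\mu/\sqrt m+a_0 \tag{6}$$

where $\mu\in\mathbb R^n$ is deterministic and supported on class 1. As $n=cN\to\infty$, we have $m=\lfloor\delta n\rfloor$ for a fixed $\delta\in(0,1)$, and $N=o(\sqrt n)$. Moreover, $\mathrm{tr}\,\Sigma=m$, $\|\Sigma\|_2$ is bounded, and $\mathrm{tr}\,\Sigma^2/m\to\chi$.

This is the linear model of [2, Sec. IV] with Gaussian samples and additive noise. The columns are not renormalized. We write $\nu=\sqrt{\chi-1}$, so white features have $\nu=0$.

Let $e_1$ be the first coordinate vector of $\mathbb R^m$. A *Gaussian matrix with shift $\mu$* is an $m\times n$ standard Gaussian matrix plus $e_1\mu^T$.

*Lemma 1:* Under Assumption 1, let $\|\mu\|_2^2=o(\sqrt n)$. Up to a vanishing total variation error,

$$A=\Sigma^{1/2}QB,\qquad b=\varrho\,\Sigma^{1/2}Qe_1 \tag{7}$$

where $Q$, $B$, and $\varrho>0$ are independent, $Q$ is a uniform orthogonal matrix, and $B$ is Gaussian with shift $\mu$. The law of $\varrho$ depends on $\mu$ only through $\|\mu\|_2$.

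*Proof:* Put $\beta=\mu/\sqrt m$, $h=\|\beta\|_2^2$, and $\bar b=\Sigma^{-1/2}b\sim\mathcal N(0,(1+h)I)$. Gaussian regression gives

$$\Sigma^{-1/2}A=\bar b\beta^T/(1+h)+\Xi$$

where $\Xi$ is independent of $\bar b$ and has independent $\mathcal N(0,I-\beta\beta^T/(1+h))$ rows. Write $\bar b=\varrho Qe_1$ with $Q$, $\varrho$, and $\Xi$ independent. Then $Q^T\Xi$ has the law of $\Xi$ and is independent of $(Q,\varrho)$.

Given $(Q,\varrho)$, the Kullback–Leibler divergence of $Q^T\Sigma^{-1/2}A$ from a Gaussian matrix with shift $\mu$ is

$$\frac m2\Big[\log(1+h)-\frac h{1+h}\Big]+\frac h2\Big(\frac{\varrho}{1+h}-\sqrt m\Big)^2.$$

Its expectation is $O(mh^2+h)=o(1)$. Pinsker's inequality completes the proof. ■

The rules in (3) ignore the scale of $b$, so we may set $\varrho=1$ when studying them. Problem (1) becomes

$$\min\|x\|_1\quad\text{s.t. } Bx=e_1. \tag{8}$$

We denote the first row of $B$ by $g^T$.

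### C. Exact Density and Convergence Analysis

A *state* is a tuple $(S,\hat\kappa,Y_S,Z_S)$, where $S$ is a set of $m$ indices, $\hat\kappa>0$, and $Y_S,Z_S\in\mathbb R^S$ with $|Y_j|>\hat\kappa$ for all $j\in S$. Given a state, put $\hat X=\eta(Y_S;\hat\kappa)$, and let $\tau$ be the unique positive root of

$$\hat\kappa\|\hat X\|_1\tau-\|\hat X\|_2^2/\tau=\hat X^TZ_S. \tag{9}$$

Set $\hat r=(1+\tau^2)^{-1/2}$, $\hat s=\tau\hat r$, and $H=\hat sY_S-\hat rZ_S$. With $\perp$ denoting the component orthogonal to $\hat X$, define

$$w=\frac{\|\hat X\|_1\,\|H_\perp\|_2^2}{\hat s^2\hat\kappa\|\hat X\|_1+\hat r^2\|\hat X\|_2^2}. \tag{10}$$

*Theorem 1:* Let $n>m\ge2$, and let $B$ be Gaussian with any shift $\mu\in\mathbb R^n$. Almost surely, (8) has a unique solution $x$. On an enlarged probability space there is a random state such that $S$ is the support of $x$ and

$$x_S=\frac{\hat r\hat X}{\hat\kappa\|\hat X\|_1},\qquad g_S=\hat rY_S+\hat sZ_S. \tag{11}$$

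With respect to counting measure in $S$ and Lebesgue measure in the other variables, this state has density

$$p=2w\prod_{j\in S}\varphi(Y_j-\hat r\mu_j)\,\varphi(Z_j-\hat s\mu_j)\prod_{j\notin S}F(\hat\kappa,\hat r\mu_j). \tag{12}$$

*Proof:* Fix $S$, let $M=B_S$, and define

$$\omega=\frac{M^{-1}e_1}{\|M^{-1}e_1\|_2},\qquad \sigma=\mathrm{sign}(\omega),\qquad u=M^{-T}\sigma=(u_1,u').$$

Almost surely, for every $S$, the matrix $M$ is invertible, $\omega$ has no zero entry, and $|u^TB_j|\ne1$ for every column $B_j$ with $j\notin S$. Problem (8) has a basic optimal solution. By linear programming duality it is unique, and its support is $S$ exactly when $|u^TB_j|<1$ for all $j\notin S$.

Put $\rho=g_S^T\omega>0$ and $\ell=\|\omega\|_1$. Then $M^{-1}e_1=\omega/\rho$ and $u_1=\ell/\rho$. Define

$$\hat\kappa=1/\|u\|_2,\quad \hat r=\hat\kappa u_1,\quad \hat s=\hat\kappa\|u'\|_2,\quad \tau=\hat s/\hat r.$$

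Given $M$, the variables $\hat\kappa u^TB_j$ for $j\notin S$ are independent $\mathcal N(\hat r\mu_j,1)$. Hence the conditional probability that $S$ is the support is the last product in (12). It remains to transform the law of $M$. We first take $\mu_S=0$.

Let $M'$ consist of the last $m-1$ rows of $M$. Its kernel is spanned by $\omega$, which is uniform on the sphere. Given $\omega$, the variable $\rho$ is half-normal, and $g_\perp=g_S-\rho\omega$ is an independent standard normal vector in $\omega^\perp$. Furthermore,

$$M'^Tu'=v,\qquad v:=\sigma-u_1g_S\in\omega^\perp$$

and $v\ne0$ almost surely.

Given $(\omega,g_S)$, the right singular vectors of $M'$ form a uniform orthonormal basis of $\omega^\perp$, independent of the singular values. Thus $\|u'\|_2^2/\|v\|_2^2$ has the law of $((M'M'^T)^{-1})_{11}$. The reciprocal of this entry is the squared distance from one row of $M'$ to the span of the other $m-2$ rows, which is chi-square with two degrees of freedom. With $\zeta=\|v\|_2/\|u'\|_2$, the joint law is therefore

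$$2(2\pi)^{-m/2}\,\zeta\,e^{-(\|g_S\|_2^2+\zeta^2)/2}\,d\omega\,d\rho\,dg_\perp\,d\zeta \tag{13}$$

where $d\omega$ is the uniform probability measure.

Let $R$ be $\hat s$ times the norm of an independent standard normal vector in $\mathbb R^m$. Define

$$\hat X=R\omega,\qquad Y_S=\hat X+\hat\kappa\sigma,\qquad Z_S=(g_S-\hat rY_S)/\hat s.$$

Then $H=(Y_S-\hat rg_S)/\hat s=(R\omega+\hat\kappa v)/\hat s$. Using $\hat r\rho=\hat\kappa\ell$, we obtain

$$\|H_\perp\|_2=\zeta,\qquad \omega^TH=R/\hat s,\qquad \omega^TZ_S=\hat\kappa\ell\tau-R/\tau. \tag{14}$$

The last identity is (9), so these variables form a state satisfying (11).

We now make four successive substitutions, each bijective up to null sets and each with the remaining variables fixed.

1. Replace $(\rho,\zeta)$ by $(\hat\kappa,\tau)$. Since $u_1=\ell/\rho$, $\|u'\|_2=\|v\|_2/\zeta$, and $v$ does not depend on $\zeta$,
$$\frac{d\rho\,d\zeta}{\rho\zeta}=\frac{du_1\,d\|u'\|_2}{u_1\|u'\|_2}=\frac{d\hat\kappa\,d\tau}{\hat\kappa\tau}.$$
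2. Replace $(\omega,R)$ by $Y_S$. The product of $d\omega$ and the conditional law of $R$ is $(2\pi\hat s^2)^{-m/2}e^{-R^2/(2\hat s^2)}\,dY_S$.
3. Replace $g_\perp$ by $Z_\perp$, which gives $dg_\perp=\hat s^{m-1}dZ_\perp$.
4. Replace $\tau$ by $\omega^TZ_S$, which gives $d(\omega^TZ_S)=(\hat\kappa\ell\tau+R/\tau)\,d\tau/\tau$.

Apart from the constant $2(2\pi)^{-m}$, the factors outside the exponential multiply to

$$\frac{\rho\zeta^2}{\hat\kappa\hat s(\hat\kappa\ell\tau+R/\tau)}=\frac{\ell\zeta^2}{\hat s^2\hat\kappa\ell+\hat r^2R}=w.$$

By (14), the exponent is $-1/2$ times

$$\|g_S\|_2^2+\zeta^2+R^2/\hat s^2=\|g_S\|_2^2+\|H\|_2^2=\|Y_S\|_2^2+\|Z_S\|_2^2.$$

This proves (12) when $\mu_S=0$. A general shift multiplies the density of $M$ by $\exp(\mu_S^Tg_S-\|\mu_S\|_2^2/2)$. Substituting (11) and completing the squares gives (12). ■

*Theorem 2:* Under Assumption 1, let $\|\mu\|_2^2=o(\sqrt n)$. Take independent vectors $Y\sim\mathcal N(r\mu,I_n)$ and $Z\sim\mathcal N(s\mu,I_n)$. Let $S$ index the $m$ largest values of $|Y_j|$, and let $\hat\kappa$ be the next largest value. The total variation distance between this state and the state of Theorem 1 tends to zero. Moreover,

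$$(\hat\kappa,\ \hat r,\ \hat s,\ \hat\kappa\|\hat X\|_1/m)=(\kappa,\ r,\ s,\ r^2)+O_p(n^{-1/2}). \tag{15}$$

*Proof:* All estimates refer to the state built from $(Y,Z)$. The coordinates outside class 1 are independent standard normals. Those inside contribute $O_p(N+\|\mu\|_2^2)=o_p(\sqrt n)$ to each count or sum below.

Chebyshev's inequality for the number of $|Y_j|$ exceeding $\kappa\pm C/\sqrt n$ gives $\hat\kappa=\kappa+O_p(n^{-1/2})$. Since $\eta$ is Lipschitz in its threshold, (5) gives

$$\hat\kappa\|\hat X\|_1=mr^2+O_p(\sqrt n),\qquad \|\hat X\|_2^2=ms^2+O_p(\sqrt n).$$

Let $\sigma=\mathrm{sign}(Y_S)$. Conditioning on $Y$ shows that $\hat X^TZ_S$, $\sigma^TZ_S$, and $\|Z_S\|_2^2-m$ are $O_p(\sqrt n)$. Then (9) gives $\tau=s/r+O_p(n^{-1/2})$, which proves (15).

Since $H_\perp=\hat s\hat\kappa\sigma_\perp-\hat rZ_\perp$ and $\|\sigma_\perp\|_2^2=m-\|\hat X\|_1^2/\|\hat X\|_2^2$, we have, in probability,

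$$\frac{\|H_\perp\|_2^2}{m}\to s^2\kappa^2-r^4+r^2=s^2t,\qquad \frac wn\to\frac{\delta t}{2\kappa}=\varphi(\kappa). \tag{16}$$

The state built from $(Y,Z)$ has density

$$p_0=\prod_{j\in S}\varphi(Y_j-r\mu_j)\varphi(Z_j-s\mu_j)\cdot\frac{\partial}{\partial\hat\kappa}\prod_{j\notin S}F(\hat\kappa,r\mu_j).$$

Consequently,

$$\frac p{p_0}=\frac{2w}{\sum_{j\notin S}\partial_k\log F(\hat\kappa,r\mu_j)}\cdot e^{\mu_S^T[(\hat r-r)Y_S+(\hat s-s)Z_S]}\cdot\prod_{j\notin S}\frac{F(\hat\kappa,\hat r\mu_j)}{F(\hat\kappa,r\mu_j)}. \tag{17}$$

We show that each of the three factors tends to one in probability.

First,

$$\partial_k\log F(k,a)=\frac{\varphi(k)\cosh(ak)}{\int_0^k\varphi(y)\cosh(ay)\,dy}$$

is smooth, even in $a$, and at most $|a|+1/k$. It thus equals $2\varphi(k)/F(k,0)+O(a^2)$, uniformly in $a\in\mathbb R$ and in $k$ near $\kappa$. The sum in (17) is therefore $2n\varphi(\kappa)(1+o_p(1))$, and (16) applies.

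Second, $\sum_j|\mu_j|(|Y_j|+|Z_j|)=O_p(N+\|\mu\|_2^2)$. By (15), the exponent in (17) is $o_p(1)$.

Third, $\partial_a\log F(k,0)=0$, and $1+\partial_a^2\log F(k,a)$ is the variance of a law on $[-k,k]$. Hence $|\partial_a\log F(k,a)|\le(1+k^2)|a|$. The logarithm of the last product is therefore $O_p(|\hat r-r|\,\|\mu\|_2^2)=o_p(1)$.

The total variation distance equals $\mathbb E_{p_0}(1-p/p_0)_+$, which tends to zero by bounded convergence. ■

## III. Analysis of the Class Residuals

By Lemma 1 and Theorem 2, we may discard an event of vanishing probability and work under the following coupling. Equation (7) holds with $\varrho=1$, the state of $B$ is the one built from $(Y,Z)$, and $Q$ is independent of $(B,Y,Z)$. Extending $\hat X$ by zero gives $\hat X=\eta(Y;\hat\kappa)$, and $x$ is a positive multiple of $\hat X$.

Let $V\sim\mathcal N(0,I_n)$ be independent of all these variables. Define, entrywise, $X=\eta(Y;\kappa)$, $G=rY+sZ$, and

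$$\psi_0=X(2rG-X+2r\nu V),\qquad \psi_1=X^2,\qquad \psi_2=X^2+2s^2\mathbf 1_{\{X\ne0\}}. \tag{18}$$

Write $\Psi_i(\psi)$ for the sum of $\psi$ over the coordinates of class $i$. Finally, put

$$K=N+\log n,\qquad L=\sqrt{K\log n},\qquad D_i=mr^2(\|b\|_2^2-\mathrm{res}_i^2).$$

Rule $\mathrm R_0$ selects the largest $D_i$.

*Lemma 2:* Under Assumption 1, let $\|\mu\|_2^2=O(L)$. Then the following estimates hold.

(i) $D_1=\Psi_1(\psi_0)+o_p(L)$.

(ii) $\max_{i>1}D_i=\max_{i>1}\Psi_i(\psi_0)+o_p(L)$.

(iii) $\max_i\big|\mathrm{res}_i/\|b\|_2-1\big|=O_p(K/n)$.

We postpone the proof to the Appendix.

By (iii), all residuals are nearly equal. Rule $\mathrm R_0$ uses their small differences, which depend on $\Sigma$. Rules $\mathrm R_1$ and $\mathrm R_2$ are governed by their denominators, which do not.

## IV. Application to Recognition

The *recognition rate* is the probability of selecting class 1. Each theorem below measures the signal strength by a fixed number $\gamma>0$. A rule has *threshold* $\gamma_*$ if its recognition rate tends to one for $\gamma>\gamma_*$ and to zero for $\gamma<\gamma_*$.

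### A. Few Training Samples per Class

*Theorem 3:* Under Assumption 1, let $N$ be fixed. Let the coefficients of class 1 be $\mu^1=\sqrt{2\gamma\log n}\,\theta$, where $\theta\in\mathbb R^N$ is a fixed unit vector with $k$ nonzero entries.

(i) Rules $\mathrm R_0$ and $\mathrm R_1$ have thresholds

$$\gamma_0=1+\frac{\sqrt{1+4r^2(\chi-1)}-1}{2r^2},\qquad \gamma_1=\frac1{r^2}. \tag{19}$$

(ii) If $N/(r\sqrt\gamma)\notin\{k,\ldots,N\}$, the recognition rate of $\mathrm R_2$ tends to

$$\Pr\{(k+J)\,r\sqrt\gamma>N\},\qquad J\sim\mathrm{Binomial}(N-k,\delta). \tag{20}$$

(iii) If $k=N$, then $\mathrm R_2$ has threshold $\gamma_2=1/r^2$, and

$$\gamma_2<\gamma_0\iff\chi>\frac{1+s^4}{r^2}. \tag{21}$$

(iv) Suppose instead that the true class is chosen uniformly, with the same coefficients. If $\gamma<1$, the success probability of every classifier tends to zero, even if it knows $\Sigma$ and $\theta$. Thus $\mathrm R_0$ has the optimal threshold when $\chi=1$.

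*Proof:* Consider the $c-1$ independent points $(Y^i,Z^i,V^i)/\sqrt{2\log n}$, $i>1$, in $\mathbb R^{3N}$. Each lies outside a fixed ball of radius greater than one with probability $o(1/n)$. Each lies in a fixed open set meeting the open unit ball with probability at least $n^{-1+\epsilon}$, for some $\epsilon>0$ and all large $n$. Hence this point set converges in probability to the unit ball in Hausdorff distance. The corresponding point of class 1 converges to $\sqrt\gamma\,(r\theta,s\theta,0)$.

Since $|X_j-Y_j|\le\kappa$, we have, uniformly in $i$,

$$\Psi_i(\psi_0)=\sum_{j\in\text{class }i}Y_j\big[(2r^2-1)Y_j+2rsZ_j+2r\nu V_j\big]+O_p(\sqrt{\log n}).$$

The maximum of this quadratic form on the unit ball is its largest eigenvalue,

$$\Lambda=\tfrac12\Big(2r^2-1+\sqrt{1+4r^2\nu^2}\Big)$$

where we used $(2r^2-1)^2+4r^2s^2=1$. Its value at $\sqrt\gamma\,(r\theta,s\theta,0)$ is $\gamma r^2$. Lemma 2 now gives

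$$\frac{D_1}{2\log n}\to\gamma r^2,\qquad \frac{\max_{i>1}D_i}{2\log n}\to\Lambda$$

in probability. Therefore $\gamma_0=\Lambda/r^2$, as stated in (19).

By Lemma 2(iii), rules $\mathrm R_1$ and $\mathrm R_2$ maximize $\|\hat X^i\|_2$ and $\|\hat X^i\|_0\|\hat X^i\|_2$, respectively, up to factors tending uniformly to one. After division by $\sqrt{2\log n}$, the quantity $\|\hat X^1\|_2$ tends to $r\sqrt\gamma$, and $\max_{i>1}\|\hat X^i\|_2$ tends to one. This completes (i).

On the same scale, $\max_{i>1}\|\hat X^i\|_0\|\hat X^i\|_2$ tends to $N$. The upper bound follows from $\|\hat X^i\|_0\le N$. For the lower bound, take a class with $Y^i/\sqrt{2\log n}$ close to $(1,\ldots,1)/\sqrt N$.

In class 1, the $k$ shifted coordinates are active with probability tending to one. The other $N-k$ coordinates are independent standard normals, and $\hat\kappa\to\kappa$. Thus $\|\hat X^1\|_0$ converges in law to $k+J$, which proves (ii).

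If $k=N$, then (20) gives $\gamma_2=1/r^2$. The inequality $\gamma_2<\gamma_0$ means $\Lambda>1$, or $\sqrt{1+4r^2\nu^2}>1+2s^2$. Squaring gives $r^2\chi>1+s^4$, which proves (iii).

For (iv), only the law of $g$ depends on the true class in (7). The Bayes rule based on $(Q,\varrho,B)$ therefore maximizes $\theta^Tg^i$. This score is $\sqrt{2\gamma\log n}+O_p(1)$ for the true class, while its maximum over the other classes is $(1+o_p(1))\sqrt{2\log n}$. Lemma 1 transfers the conclusion to (6). ■

*Remark 1:* In this regime, the $L_0$ factor never lowers the threshold. By (20), reliable recognition with $\mathrm R_2$ needs $(N/k)^2$ times the signal energy needed by $\mathrm R_1$. The loss is largest when the test sample resembles just one training sample.

### B. Many Training Samples per Class

In the next statement, moments refer to (18) with independent standard normal scalars $Y,Z,V$.

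*Theorem 4:* Under Assumption 1, let $N/\log n\to\infty$, $\|\mu\|_2^2=2\gamma\sqrt{N\log c}$, and $\|\mu\|_\infty\to0$. Then rule $\mathrm R_l$, $l=0,1,2$, has threshold

$$\gamma_l=\frac{\sqrt{\mathrm{Var}(\psi_l)/2}}{\delta r^2\,C_l},\qquad (C_0,C_1,C_2)=(1+r^2t,\ 1,\ 1+s^2t). \tag{22}$$

Only $\gamma_0$ depends on $\chi$, through

$$\mathrm{Var}(\psi_0)=\mathrm{Var}(2r^2XY-X^2)+4\delta r^2s^2(\chi-r^2). \tag{23}$$

As $\delta\to0$ with $\chi$ fixed,

$$\gamma_2^2:\gamma_0^2:\gamma_1^2\ \longrightarrow\ 7:9:27. \tag{24}$$

In particular, there is $\delta_0>0$ such that $\gamma_2<\min(\gamma_0,\gamma_1)$ for all $\delta<\delta_0$ and all $\chi\ge1$.

*Proof:* Here $L\asymp\sqrt{N\log c}$ and $\log n=o(L)$. Let $\psi(Y,Z,V)$ be an even function of at most quadratic growth with positive variance. Its moment generating function is finite near zero. Since $1\ll\log c\ll N$, the moderate deviation theorem for independent identically distributed sums [13, Th. 3.7.1] gives, for fixed $z>0$ and $i>1$,

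$$\Pr\Big\{\Psi_i(\psi)-N\mathbb E\psi>z\sqrt{2N\log c\,\mathrm{Var}(\psi)}\Big\}=c^{-z^2+o(1)}.$$

The classes are independent, so

$$\max_{i>1}\Psi_i(\psi)=N\mathbb E\psi+\sqrt{2N\log c\,\mathrm{Var}(\psi)}+o_p(L). \tag{25}$$

At a coordinate of class 1, the pair $(Y,Z)$ is shifted by $(r,s)\mu_j$. Because $\psi$ is even, its mean there is

$$\mathbb E\big[\psi\,e^{\mu_jG-\mu_j^2/2}\big]=\mathbb E\psi+\tfrac12\mu_j^2\,\mathrm{Cov}(\psi,G^2)+O(\mu_j^4).$$

The variance of $\Psi_1(\psi)$ is $O(N)$. Therefore

$$\Psi_1(\psi)=N\mathbb E\psi+\gamma\sqrt{N\log c}\;\mathrm{Cov}(\psi,G^2)+o_p(L). \tag{26}$$

When the covariance is positive, maximizing $\Psi_i(\psi)$ thus has threshold

$$\sqrt{2\,\mathrm{Var}(\psi)}\,\big/\,\mathrm{Cov}(\psi,G^2) \tag{27}$$

and errors of size $o_p(L)$ do not affect it.

By Lemma 2, formula (27) applies to $\mathrm R_0$ with $\psi=\psi_0$. For the other rules, replacing $\hat X$ by $X$ changes each squared class norm by $O_p(K/\sqrt n)$, uniformly in $i$. Together with Lemma 2(iii), this shows that (27) applies to $\mathrm R_1$ with $\psi=\psi_1$.

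Since $|\hat\kappa-\kappa|=o_p(1/N)$, the same replacement changes each class count by at most the number of its coordinates with $\big||Y_j|-\kappa\big|\le1/N$. This number is a sum of independent indicators with bounded total mean. Chernoff's bound makes it $O_p(\log n)$ uniformly in $i$.

Applying (25) and (26) to $\pm X^2$ and $\pm\mathbf 1_{\{X\ne0\}}$ gives, uniformly in $i$,

$$\|X^i\|_0=N\delta+O_p(L),\qquad \|X^i\|_2^2=N\delta s^2+O_p(L).$$

Expanding the logarithm and using Lemma 2(iii), we obtain

$$N\delta s^2\log\frac{\|\hat X^i\|_0^2\,\|\hat X^i\|_2^2\,\|b\|_2^2}{\mathrm{res}_i^2}=\text{const}+\Psi_i(\psi_2)+O_p(\log n)$$

where the constant does not depend on $i$. Thus (27) applies to $\mathrm R_2$ with $\psi=\psi_2$.

To evaluate the covariances, use

$$G^2-1=r^2(Y^2-1)+2rsYZ+s^2(Z^2-1).$$

Integration by parts shows that the covariances of $\mathbf 1_{\{X\ne0\}}$, $X^2$, and $XY$ with $Y^2$ are $\delta t$, $2\delta$, and $\delta(t+2)$, respectively. Also,

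$$\psi_0=2r^2XY-X^2+2rX(sZ+\nu V).$$

With (5), these identities give $\mathrm{Cov}(\psi_l,G^2)=2\delta r^2C_l$, and hence (22) and (23).

Finally, let $\delta\to0$, so that $\kappa\to\infty$. Given $X\ne0$, the density of $\kappa|X|$ is proportional to $e^{-z-z^2/(2\kappa^2)}$ on $z>0$. All its moments converge to those of the standard exponential law. Hence $r^2\to1$, $\kappa^2s^2\to2$, $t\sim\kappa^2$, and

$$\mathrm{Var}(\psi_0)\sim8\delta,\qquad \mathrm{Var}(\psi_1)\sim24\delta/\kappa^4,\qquad \mathrm{Var}(\psi_2)\sim56\delta/\kappa^4.$$

It follows that $\delta\kappa^4(\gamma_0^2,\gamma_1^2,\gamma_2^2)\to(4,12,28/9)$, which is (24). The last assertion follows by taking $\chi=1$, because $\gamma_0$ increases with $\chi$. ■

### C. Influence of the Parameters $\delta$, $\chi$, and $\lambda$

Table I lists the value of $\chi$ above which $\mathrm R_2$ has a lower threshold than $\mathrm R_0$. The entries are rounded evaluations of (21)–(23).

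**TABLE I. Critical Anisotropy**

| $\delta$ | 1/2 | 1/4 | 1/10 | 1/100 |
|---|---|---|---|---|
| $r^2$ | 0.40 | 0.57 | 0.69 | 0.81 |
| Critical $\chi$ in Theorem 3, $k=N$ | 3.4 | 2.1 | 1.6 | 1.3 |
| Critical $\chi$ in Theorem 4 | 2.4 | 2.1 | 1.6 | below 1 |

For example, take $n=2m$ and $k=N$ fixed. With white features, the weighted residual needs about 2.5 times the signal energy of the plain residual. It becomes the better rule once the effective rank $(\mathrm{tr}\,\Sigma)^2/\mathrm{tr}\,\Sigma^2$ falls below about $0.3m$.

*Remark 2:* Let $x$ solve (1), with support $S$ and dual vector $u=A_S^{-T}\mathrm{sign}(x_S)$. Let $x_\lambda$ be supported on $S$ with entries $x_S-\lambda A_S^{-1}AA^Tu$. Then $Px_\lambda-q+\lambda A^Tu=0$. For small $\lambda$, the vector $x_\lambda$ has the signs of $x$ and is therefore the unique solution of (2). Every strict decision in (3) is then unchanged. Thus Theorems 3 and 4 also hold at the equilibrium of the network in [2], provided that $\lambda=\lambda_n$ tends to zero sufficiently fast.

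## V. Conclusion

For the $L_1$-minimal code under Assumption 1, we have determined when the weighted residual of [2] improves on the plain residual in two ranges of class size. With a fixed class size, dividing by the $L_2$-norm removes the effect of anisotropy and costs a factor $1/r^2$ over the optimal signal energy. The $L_0$ factor gives no further gain in threshold there. With larger classes and spread coefficients, the $L_0$ factor makes $\mathrm R_2$ the best of the three rules for sufficiently overcomplete dictionaries.

The thresholds are asymptotic and make no claim about particular face data sets. Fixed $\lambda$, correlated training samples, and other class sizes are not covered.

## Appendix

*Proof of Lemma 2:* We use three known facts.

(F1) For $d\ge k$, the singular values of a $d\times k$ standard Gaussian matrix lie within $\sqrt k+z$ of $\sqrt d$ with probability at least $1-2e^{-z^2/2}$ [14, Th. II.13].

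(F2) A 1-Lipschitz function of a uniform point on the unit sphere of $\mathbb R^m$ deviates from its mean by more than $z$ with probability at most $2e^{-c_0mz^2}$, for an absolute constant $c_0>0$ [15, Th. 5.1.4].

(F3) Let $W,W'$ be Gaussian vectors with equal means and at most $c$ coordinates. If $|\mathbb E(W_i-W_l)^2-\mathbb E(W_i'-W_l')^2|\le\Delta$ for all $i,l$, then $|\mathbb E\max_iW_i-\mathbb E\max_iW_i'|\le\sqrt{2\Delta\log c}$ [16]. Also, $\mathrm{Var}(\max_iW_i)\le\max_i\mathrm{Var}(W_i)$ by the Gaussian Poincaré inequality.

Put $\epsilon=\sqrt{K/n}$. Since $K=o(\sqrt n)$, we have $K\epsilon=o(\sqrt K)$ and $\sqrt K=o(L)$. All estimates below are uniform over the classes. Chi-square tail bounds and $\|\mu\|_2^2=O(K)$ give

$$\|Y^i\|_2^2+\|Z^i\|_2^2+\|g^i\|_2^2=O_p(K).$$

Let $d_i\in\mathbb R^m$ be the contribution of class $i$ to $Bx$, and let $d_i'$ be its projection onto $e_1^\perp$. Apply (F1), with $z=3\sqrt{\log n}$, to the last $m-1$ rows of the columns of every pair of classes. It follows that

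$$\|d_i'\|_2^2=m\|x^i\|_2^2(1+O_p(\epsilon)) \tag{28}$$

and that the cosine between nonzero $d_i'$ and $d_l'$, $i\ne l$, is $O_p(\epsilon)$. The first coordinate of $d_i$ is $(g^i)^Tx^i$, whose square is $O_p(K)\|x^i\|_2^2$. Hence (28) also holds with $d_i$ in place of $d_i'$.

The matrix $T=Q^T\Sigma Q$ is independent of $(B,Y,Z)$, and

$$\|b\|_2^2=T_{11},\qquad \|b\|_2^2-\mathrm{res}_i^2=2e_1^TTd_i-d_i^TTd_i. \tag{29}$$

Since $\|\Sigma\|_2$ is bounded, (F2) and a union bound give

$$T_{11}=1+O_p(\epsilon),\quad d_i^TTd_i=\|d_i\|_2^2(1+O_p(\epsilon)),\quad \|Te_1\|_2^2=\chi+o_p(1).$$

The law of $T$ is invariant under conjugation by orthogonal maps fixing $e_1$. We may therefore write

$$Te_1=T_{11}e_1+\hat\nu\,\xi/\|\xi\|_2$$

where $\hat\nu=\nu+o_p(1)$ and $\xi$ is standard normal in $e_1^\perp$, independent of $(B,Y,Z)$.

Put $U_i=\xi^Td_i'/\|d_i'\|_2$, taking a fresh independent standard normal when $d_i'=0$. Given $(B,Y,Z)$, the $U_i$ are jointly Gaussian and centered, with unit variances and correlations $O_p(\epsilon)$. In particular, $\max_i|U_i|=O_p(\sqrt{\log n})$.

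By (11) and (15), $x=(1+O_p(n^{-1/2}))\hat X/(mr)$. Substitute this and (28) into (29), and replace $(\hat\kappa,\hat r,\hat s)$ by $(\kappa,r,s)$. These steps contribute an error $O_p(K\epsilon)$ to $D_i$. Replacing $\hat\nu$ by $\nu$ contributes $o_p(L)$, because $\|X^i\|_2|U_i|=O_p(L)$. Thus

$$D_i=W_i+o_p(L),\qquad W_i=2r(G^i)^TX^i-\|X^i\|_2^2+2r\nu\|X^i\|_2U_i. \tag{30}$$

(i) Given $(B,Y,Z)$, the variables $W_i$ and $\Psi_i(\psi_0)$ are Gaussian with the same mean and the same variance $4r^2\nu^2\|X^i\|_2^2=O_p(K)$. Therefore $W_1-\Psi_1(\psi_0)=O_p(\sqrt K)=o_p(L)$.

(ii) The conditional covariances between distinct classes are $O_p(K\epsilon)$ for $(W_i)$ and zero for $(\Psi_i(\psi_0))$. By (F3), the conditional expectations of the two maxima over $i>1$ differ by $O_p(\sqrt{K\epsilon\log n})=o_p(L)$. Each maximum is within $O_p(\sqrt K)$ of its conditional expectation. Together with (30), this proves (ii).

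(iii) By (30), $\max_i|D_i|=O_p(K)$. Since $\|b\|_2^2=1+o_p(1)$, the definition of $D_i$ gives (iii). ■

## References

[1] J. Wright, A. Y. Yang, A. Ganesh, S. S. Sastry, and Y. Ma, "Robust face recognition via sparse representation," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 31, no. 2, pp. 210–227, 2009.

[2] B. Xu, Q. Liu, and T. Huang, "A discrete-time projection neural network for sparse signal reconstruction with application to face recognition," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 30, no. 1, pp. 151–162, 2019.

[3] L. Zhang, M. Yang, and X. Feng, "Sparse representation or collaborative representation: Which helps face recognition?" in *Proc. IEEE Int. Conf. Comput. Vis.*, 2011, pp. 471–478.

[4] C. You and R. Vidal, "Subspace-sparse representation," arXiv:1507.01307, 2015.

[5] C. Shen, L. Chen, Y. Dong, and C. E. Priebe, "Sparse representation classification beyond $\ell_1$ minimization and the subspace assumption," arXiv:1502.01368, 2015.

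[6] V. P. Oikonomou, "A geometric view of SRC: Learning representations for stable residual inference," arXiv:2605.29673, 2026.

[7] M. Bayati and A. Montanari, "The LASSO risk for Gaussian matrices," *IEEE Trans. Inf. Theory*, vol. 58, no. 4, pp. 1997–2017, 2012.

[8] C. Thrampoulidis, S. Oymak, and B. Hassibi, "Regularized linear regression: A precise analysis of the estimation error," in *Proc. Conf. Learn. Theory*, 2015, pp. 1683–1709.

[9] M. Celentano, A. Montanari, and Y. Wei, "The Lasso with general Gaussian designs with applications to hypothesis testing," arXiv:2007.13716, 2020.

[10] Y. Li and Y. Wei, "Minimum $\ell_1$-norm interpolators: Precise asymptotics and multiple descent," arXiv:2110.09502, 2021.

[11] A. Rényi and R. Sulanke, "Über die konvexe Hülle von $n$ zufällig gewählten Punkten," *Z. Wahrscheinlichkeitstheorie Verw. Gebiete*, vol. 2, pp. 75–84, 1963.

[12] K. H. Borgwardt, *The Simplex Method: A Probabilistic Analysis*. Berlin, Germany: Springer, 1987.

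[13] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. New York, NY, USA: Springer, 1998.

[14] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1. Amsterdam, The Netherlands: North-Holland, 2001, pp. 317–366.

[15] R. Vershynin, *High-Dimensional Probability*. Cambridge, U.K.: Cambridge Univ. Press, 2018.

[16] S. Chatterjee, "An error bound in the Sudakov–Fernique inequality," arXiv:math/0510424, 2005. See also R. J. Adler and J. E. Taylor, *Random Fields and Geometry*. New York, NY, USA: Springer, 2007, Sec. 2.2.
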